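\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ftr}{f^{\mathrm{train}}_{i,j}}
\newcommand{\fte}{f^{\mathrm{test}}_{i,j}}

\title{Convergence of Task-Robust Meta-Learning\\ from One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-Robust MAML trains an initialization for the worst of $n$ tasks by stochastic
gradient descent-ascent. The main result of \citet{cms} is that, for nonconvex losses,
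it reaches $(\epsilon,\delta)$-stationarity in expectation with
$\mathcal{O}(\max\{\epsilon^{-5},\delta^{-5}\})$ stochastic gradients. They prove this
twice, once with constraints and once without. We give one short, self-contained proof
of both cases. An order property of the simplex projection turns the model updates into
projected SGD on a pointwise decreasing sequence of functions. The resulting inequality
contains the unconstrained theorem, because its leading noise term cancels exactly. We
keep the original algorithm and step sizes, and recover the original rates for every
admissible step-size exponent. We also recover the published constants, except in one
small-batch regime, where we give a counterexample to them.
\end{abstract}

\section{Introduction}

Model-Agnostic Meta-Learning (MAML) \citep{maml} looks for an initialization that adapts
well on average over tasks. When every task matters, the worst case is the more relevant
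criterion. \citet{cms}, henceforth CMS, introduced Task-Robust MAML (TR-MAML) for this
purpose. Their central guarantee is a nonconvex convergence rate, stated for an
unconstrained model in their Theorem~2 and for a constrained model in their Theorem~3.

The two theorems have separate proofs, and there appears to be a reason. The noise term
in the unconstrained bound is multiplied by the step size, while the one in the
constrained bound is not. The constrained bound therefore looks too weak to give any
unconstrained rate at a fixed batch size. Both proofs must also control the motion of the
task weights. They do so through its Euclidean length, which brings the second moment of
the weight gradient into the analysis of the model. Removing that moment from the
constrained bound then takes an extra assumption on the batch size.

We show that neither the second proof nor the length estimate is needed.
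\begin{itemize}
\item \textbf{Order replaces length.} Losses are nonnegative, so projecting the ascent
step onto the simplex can only lower its coordinates. Each weight update thus raises the
objective by at most a fixed amount, at every model and for every batch
(Lemma~\ref{lem:order}). This bound involves no expectation, moment or batch size.
\item \textbf{One descent inequality gives both theorems.} We keep the actual variance in
the constrained inequality, instead of an upper bound on it. Without constraints the same
variance appears on the other side, and subtracting it leaves precisely the missing factor
of the step size. The unconstrained analysis becomes a substitution.
\item \textbf{Nothing is lost.} Our gradient bounds imply the published ones for all
parameters. The published bounds on the weights follow whenever the batch size is at
least $n-1$, and for every batch size at the exponents that give the fifth-power rate.
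In the remaining cases we prove them with a larger constant, and show that the published
constant can fail (Proposition~\ref{prop:constants}).
\end{itemize}
The complete proof of the nonconvex theorems, starting from the assumptions on the losses,
is in Appendices~\ref{app:sampling}--\ref{app:main}. It uses the quadratic upper bound for
smooth functions and the basic properties of Euclidean projection. It needs no proximal
reformulation and no decomposition of the variance across tasks.

\medskip
\noindent\textbf{Related Work.}
To our knowledge, the proofs of CMS are the only earlier proofs of these two theorems.
Their closest predecessor is \citet{qian}, who treat an unconstrained model with
multiplicative weight updates and samples from every task. The plan of telescoping the
weighted loss for the model and bounding regret for the weights comes from there, and we
retain it. CMS combine that plan with two analyses of SGD, an unconstrained one in the
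style of \citet{gl} and the projected one of \citet{glz}. We need only the projected one.
Inequality~\eqref{eq:glz} below is its key step, and we prove it in full.

Our other tools are also known, and are proved where we use them. The smoothness estimate
is that of \citet{finn}, as adapted by CMS. The regret inequality is due to
\citet{zinkevich}, and shifting all payoffs by a constant is a standard device in online
learning. The order property can be read off the thresholding formula for the simplex
projection \citep{wang}. What we add is its use in the descent argument, the reduction of
one theorem to the other, and the corrected constants. Other work on nonconvex-concave
problems, such as \citet{lin} and \citet{zhang}, measures stationarity by a Moreau envelope
or by first-order residuals of both players. It concerns other step sizes or algorithms
and does not give the bounds studied here.

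\section{Problem Formulation}

Task $i\in[n]$ has $m_i$ instances. Instance $j$ has nonnegative empirical losses $\ftr$
and $\fte$ on its training and test data. For an inner step size $\alpha\ge0$, put
\[
U_{i,j}(w)=w-\alpha\nabla\ftr(w),\qquad
\hat F_{i,j}=\fte\circ U_{i,j},\qquad
\hat F_i=\frac1{m_i}\sum_{j=1}^{m_i}\hat F_{i,j}.
\]
Let $\hat F=(\hat F_1,\dots,\hat F_n)$, let $\W\subseteq\R^d$ be nonempty, closed and
convex, and let $\Delta_n$ be the probability simplex. The task-robust problem is
\[
\min_{w\in\W}\max_{p\in\Delta_n}\ \phi(w,p),\qquad \phi(w,p):=\ip{p}{\hat F(w)}.
\]
Its partial gradients are $g_w=\sum_i p_i\nabla\hat F_i(w)$ and $g_p=\hat F(w)$. Norms are
Euclidean for vectors and spectral for matrices. Inequalities between vectors hold
coordinatewise, $e_i$ is the $i$th basis vector, and $\one$ is the all-ones vector.

\section{Algorithm}

TR-MAML starts from $w^1\in\W$ and $p^1=\one/n$. In round $t=1,\dots,T$ it draws $C$ pairs
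$(i_k,j_k)$, with $i_k$ uniform in $[n]$ and $j_k$ uniform in $[m_{i_k}]$. As in the text
and proofs of CMS, the draws are independent. It then computes
\begin{align*}
\hat g_w^t&=\frac nC\sum_{k=1}^C p^t_{i_k}\nabla\hat F_{i_k,j_k}(w^t), &
w^{t+1}&=\Pi_\W(w^t-\eta_w\hat g_w^t),\\
\hat g_p^t&=\frac nC\sum_{k=1}^C \hat F_{i_k,j_k}(w^t)\,e_{i_k}, &
p^{t+1}&=\Pi_{\Delta_n}(p^t+\eta_p\hat g_p^t),
\end{align*}
where $\Pi$ is Euclidean projection. For convex $\hat F_i$ the output is the average
$(w^{\mathbf c},p^{\mathbf c})$ of the first $T$ iterates. In general it is
$(w^\tau,p^\tau)$, with $\tau$ uniform in $[T]$ and independent of the draws.

We write $g_w^t,g_p^t$ for the exact gradients at $(w^t,p^t)$, and $\E_t$ for expectation
given the draws before round $t$.

\section{Convergence Analysis}

We work in the setting of the proofs of CMS, and number our theorems to match theirs.
Appendix~\ref{app:assumptions} spells out the assumptions, and the later appendices
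contain the proofs.

\begin{assumption}\label{as:1}
Each $\fte$ takes values in $[0,\hat B]$ and has gradient of norm at most $\hat L$.
\end{assumption}

Let $A$ bound $\|I-\alpha\nabla^2\ftr\|$ on $\W$ for all $i,j$, and define
\[
\kappa=\frac{n+C-1}{C},\qquad \hat G_p^2=\kappa n\hat B^2,\qquad
\hat G_w^2=nA^2\hat L^2 .
\]
Let $\sigma_w^2$ be the supremum of $\E\|\hat g_w-g_w\|^2$ over
$(w,p)\in\W\times\Delta_n$, and let $\tilde\sigma_w^2=C\sigma_w^2$.

\begin{lemma}\label{lem:sampling}
Under Assumption~\ref{as:1}, both gradient estimates are unbiased, and
\[
\E_t\|\hat g_p^t\|^2\le\hat G_p^2,\qquad
\E_t\big\|\hat g_p^t-\tfrac{\kappa\hat B}{2}\one\big\|^2\le\tfrac\kappa4\hat G_p^2,\qquad
\E_t\|\hat g_w^t\|^2\le\hat G_w^2,\qquad
\tilde\sigma_w^2\le\hat G_w^2 .
\]
\end{lemma}

\noindent\textbf{Convex Setting.}
For completeness we include the convex guarantee, which follows from a regret inequality
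that we need anyway. The argument is the standard one \citep{nemirovski,mohri}, and we
claim no novelty for it.

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{as:1} hold, let each $\hat F_i$ be convex, and let $\W$ lie in a ball
of radius $R_\W$. For $\eta_w=2R_\W/(\hat G_w\sqrt T)$ and $\eta_p=2/(\hat G_p\sqrt T)$,
\[
\E\Big[\max_{p\in\Delta_n}\phi(w^{\mathbf c},p)-\min_{w\in\W}\phi(w,p^{\mathbf c})\Big]
\le\frac{3R_\W\hat G_w+3\hat G_p}{\sqrt T}.
\]
\end{theorem}

CMS use the value $A=1+\alpha\hat H$. This is valid, for example, when the training
Hessians have all their eigenvalues in $[-\hat H,1/\alpha]$.

\medskip
\noindent\textbf{Nonconvex Setting.}
For the main results, smoothness takes the place of convexity.

\begin{assumption}\label{as:2}
Each $\ftr$ and $\fte$ is $\hat M$-smooth, and each $\nabla^2\ftr$ is
$\hat\rho$-Lipschitz.
\end{assumption}

CMS list smoothness only for the training losses. Their proof of their Lemma~3 uses it for
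the test losses too, and their Theorem~2 is false without it
(Appendix~\ref{app:assumptions}). Under Assumption~\ref{as:2} we may take
$A=1+\alpha\hat M$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\phi(\cdot,p)$ is $\tilde M$-smooth on $\W$
for every $p\in\Delta_n$, where
$\tilde M=\hat M(1+\alpha\hat M)^2+\alpha\hat L\hat\rho$.
\end{lemma}

The next lemma is all that the analysis of the model needs to know about the weight update.

\begin{lemma}\label{lem:order}
Under Assumption~\ref{as:1}, for every outcome of the draws, every $t$ and every $w\in\W$,
\[
\phi(w,p^{t+1})\le\phi(w,p^t)+\eta_p n\hat B^2 .
\]
\end{lemma}

Thus the functions $\phi(\cdot,p^t)-t\eta_pn\hat B^2$ decrease pointwise with $t$, and the
model performs projected SGD on them. Following CMS, we measure progress by
\[
\bar g_w^t:=\frac{w^t-w^{t+1}}{\eta_w}
\qquad\text{and}\qquad
\Gamma:=\max_{p\in\Delta_n}\E\,\phi(w^\tau,p)-\E\,\phi(w^\tau,p^\tau).
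\]
The output is \emph{$(\epsilon,\delta)$-stationary in expectation} if
$\E\|\bar g_w^\tau\|^2\le\epsilon^2$ and $\Gamma\le\delta$, with $g_w^\tau$ in place of
$\bar g_w^\tau$ when $\W=\R^d$. As in their theorems, the maximum in $\Gamma$ is outside
the expectation. Put $\nu=\min\{1,\kappa/4\}$.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\W=\R^d$. Take any $C\ge1$, any
$\beta\in(0,\frac12)$ with $T^\beta>\tilde M/2$, and $\eta_w=T^{-\beta}$,
$\eta_p=\sqrt2/(\hat G_pT^{2\beta})$. Then
\[
\E\|g_w^\tau\|^2\le
\frac{\phi(w^1,p^1)+\sqrt{2n}\,\hat B+\tilde M\sigma_w^2/2}{T^\beta-\tilde M/2},
\qquad
\Gamma\le\frac{\hat G_p}{\sqrt2}\Big(\frac1{2T^{1-2\beta}}+\frac{\nu}{T^{2\beta}}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:constrained}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $\W$ closed and convex. Take
$\beta\in(0,1)$, batch size $C=T^\beta$, and $\eta_w=1/(2\tilde M)$,
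$\eta_p=1/(\hat B\sqrt n\,T^\beta)$. Then
\[
\E\|\bar g_w^\tau\|^2\le\frac{8\tilde M\phi(w^1,p^1)}{3T}
+\frac{8\tilde M\hat B\sqrt n+4\tilde\sigma_w^2}{3T^\beta},
\qquad
\Gamma\le\frac{\hat B\sqrt n}{2}\Big(\frac1{T^{1-\beta}}+\frac{\nu\kappa}{T^\beta}\Big).
\]
\end{theorem}

Let $N=CT$ be the number of stochastic gradients. Choose $\beta=2/5$ and a fixed $C$ in
Theorem~\ref{thm:free}, or $\beta=2/3$ in Theorem~\ref{thm:constrained}. Since
$\kappa\le n$ and $\tilde\sigma_w^2\le\hat G_w^2$, the two bounds are
$\mathcal O(N^{-2/5})$ and $\mathcal O(N^{-1/5})$ in either case. Hence
$N=\mathcal O(\max\{\epsilon^{-5},\delta^{-5}\})$ suffices.

Both gradient bounds imply those of CMS, which have $\phi(w^1,p^1)+\hat B$ in place of
$\phi(w^1,p^1)$, and $2\tilde M\sigma_w^2$ in place of $\tilde M\sigma_w^2/2$. For the
weights, CMS state the respective bounds
\begin{equation}\label{eq:printed}
\Gamma\le\frac{\hat G_p}{\sqrt2\,T^{\min\{2\beta,1-2\beta\}}}
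\qquad\text{and}\qquad
\Gamma\le\frac{\hat B\sqrt n}{T^{\min\{\beta,1-\beta\}}}.
\end{equation}
Their proof of the second assumes $C>n$. These bounds compare with ours as follows.

\begin{proposition}\label{prop:constants}
Consider the settings of Theorems~\ref{thm:free} and~\ref{thm:constrained}, respectively.
\begin{enumerate}
\item[(i)] The bounds \eqref{eq:printed} hold if $C\ge n-1$. They also hold for every
batch size if $\beta\ge2/5$, respectively $\beta\ge2/3$.
\item[(ii)] They always hold after multiplying the right sides by $3/2$, respectively
$(1+\kappa)/2$.
\item[(iii)] Without an extra factor, each can fail when $C<n-1$.
\end{enumerate}
\end{proposition}

Our $\hat G_p$ is the one in the appendix of CMS. Their Lemma~1 has $n+C+1$ in place of
$n+C-1$. All our results remain true with that larger $\hat G_p$ and the same $\kappa$.
The upper bounds use only $\hat G_p^2\ge\kappa n\hat B^2$, Theorem~\ref{thm:constrained}
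does not mention $\hat G_p$, and the two values are asymptotically equal in the
counterexample.

\section{Conclusion}

The nonconvex guarantees for TR-MAML come from one descent inequality and one regret
inequality. Nonnegativity of the losses reduces the effect of the weights on the model to
a deterministic additive constant, and exact accounting of the variance makes the
unconstrained case an instance of the constrained one. The descent argument applies
unchanged to any weight update that satisfies a pointwise bound like that of
Lemma~\ref{lem:order}.

\appendix
\bigskip
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Formal Statement of Assumptions}\label{app:assumptions}

Each condition is imposed at the points where the loss is evaluated. For all $i,j$, the
function $\ftr$ is twice differentiable at the points of $\W$, and $\fte$ is
differentiable at the points of $U_{i,j}(\W)$. Let $u,v\in\W$ and $x,y\in U_{i,j}(\W)$.

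\medskip\noindent\textbf{Assumption 1.}
$0\le\fte(x)\le\hat B$ and $\|\nabla\fte(x)\|\le\hat L$.

\medskip\noindent\textbf{Assumption 2.}
$\|\nabla^2\ftr(u)\|\le\hat M$, and
\[
\|\nabla^2\ftr(u)-\nabla^2\ftr(v)\|\le\hat\rho\|u-v\|,\qquad
\|\nabla\fte(x)-\nabla\fte(y)\|\le\hat M\|x-y\|.
\]

Nonnegativity is part of the problem formulation of CMS. To see that the last condition
cannot be dropped, take $\W=\R$ and one task with one instance, so that $\sigma_w=0$. Let
the training loss be zero. Let the test loss be a differentiable $1$-Lipschitz function
with values in $[0,2]$ that equals $|w|$ for $\eta_w/4\le|w|\le1$. From $w^1=\eta_w/2$ the
iterates alternate between $\pm\eta_w/2$. The gradient always has norm $1$, whereas the
bound of Theorem~\ref{thm:free}, in either version, tends to zero.

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

\begin{proof}
Condition on the past and omit $t$. The coordinate $\hat g_{p,i}$ is the average of $C$
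independent copies of a variable $X\in[0,n\hat B]$ with mean $\hat F_i\le\hat B$. Hence
\[
\E\,\hat g_{p,i}^2=\tfrac1C\,\E X^2+\tfrac{C-1}C\,\hat F_i^2\le\kappa\hat B\hat F_i,
\qquad\text{so}\qquad
\E(\hat g_{p,i}-c)^2\le(\kappa\hat B-2c)\hat F_i+c^2 .
\]
Take $c=0$ or $c=\kappa\hat B/2$ and sum over $i$. Likewise $\hat g_w$ is the average of
$C$ independent vectors with mean $g_w$ and second moment at most
$n\sum_ip_i^2A^2\hat L^2\le\hat G_w^2$. Averaging preserves the mean and divides the
variance by $C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
The gradient $\nabla\hat F_{i,j}$ is the product of $I-\alpha\nabla^2\ftr$ and
$(\nabla\fte)\circ U_{i,j}$. The first factor is bounded by $1+\alpha\hat M$ and is
$\alpha\hat\rho$-Lipschitz. The second is bounded by $\hat L$ and is
$\hat M(1+\alpha\hat M)$-Lipschitz. So the product is $\tilde M$-Lipschitz, and so is any
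convex combination of such products.
\end{proof}

\section{Proof of Lemma~\ref{lem:order}}

\begin{proof}
Let $y=p^t+\eta_p\hat g_p^t$, so that $y\ge0$ and $\sum_iy_i\ge1$. We claim that
$p^{t+1}\le y$. If $p_i^{t+1}>y_i$ for some $i$, then $p_j^{t+1}<y_j$ for some $j$. Moving
a little mass from $i$ to $j$ would give a point of $\Delta_n$ closer to $y$, a
contradiction. Since $0\le\hat F(w)\le\hat B\one$ and $\sum_i\hat g^t_{p,i}\le n\hat B$,
\[
\phi(w,p^{t+1})\le\ip{y}{\hat F(w)}\le\phi(w,p^t)+\eta_pn\hat B^2.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:free} and~\ref{thm:constrained}}\label{app:main}

We first treat arbitrary step sizes. In the following statement $s^2$ is the actual
variance along the run, which is what permits the cancellation afterwards.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put
$s^2=\E\|\hat g_w^\tau-g_w^\tau\|^2\le\sigma_w^2$. For all $\eta_w,\eta_p>0$,
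\begin{align}
\Big(1-\frac{\tilde M\eta_w}2\Big)\E\|\bar g_w^\tau\|^2
&\le\frac{\phi(w^1,p^1)}{\eta_wT}+\frac{\eta_pn\hat B^2}{\eta_w}+s^2,\label{eq:descent}\\
\Gamma&\le\frac1{2\eta_pT}+\frac{\eta_p\nu\hat G_p^2}{2}.\label{eq:gap}
\end{align}
\end{proposition}

\begin{proof}
\emph{The model.} We have $\bar g_w^t=P(\hat g_w^t)$, where $P$ is the projection onto the
convex set $(w^t-\W)/\eta_w$. This set contains $0$, so $\|P(v)\|^2\le\ip v{P(v)}$ for all
$v$. The noise $\xi^t=\hat g_w^t-g_w^t$ has conditional mean zero and $P$ is nonexpansive,
so
\begin{equation}\label{eq:glz}
\E_t\|\bar g_w^t\|^2-\E_t\ip{g_w^t}{\bar g_w^t}
\le\E_t\ip{\xi^t}{P(\hat g_w^t)}
=\E_t\ip{\xi^t}{P(\hat g_w^t)-P(g_w^t)}
\le\E_t\|\xi^t\|^2 .
\end{equation}
Lemma~\ref{lem:order} at $w=w^{t+1}$, followed by Lemma~\ref{lem:smooth}, gives
\[
\phi(w^{t+1},p^{t+1})\le\phi(w^t,p^t)-\eta_w\ip{g_w^t}{\bar g_w^t}
+\tfrac{\tilde M\eta_w^2}2\|\bar g_w^t\|^2+\eta_pn\hat B^2 .
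\]
Take expectations, insert \eqref{eq:glz}, and sum over $t$. Since $\phi\ge0$, dividing by
$\eta_wT$ gives \eqref{eq:descent}.

\emph{The weights.} Suppose $x^{t+1}=\Pi_K(x^t+\eta v^t)$ with $K$ closed and convex, and
let $u\in K$. Expanding $\|x^{t+1}-u\|^2\le\|x^t+\eta v^t-u\|^2$ and summing gives
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\ip{v^t}{u-x^t}\le\frac{\|u-x^1\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|v^t\|^2 .
\end{equation}
The vector $\one$ is orthogonal to all differences of points of $\Delta_n$. Replacing
$\hat g_p^t$ by $v^t=\hat g_p^t-c\one$ therefore changes neither $p^{t+1}$ nor the identity
$\E_t\ip{v^t}{p-p^t}=\phi(w^t,p)-\phi(w^t,p^t)$. By Lemma~\ref{lem:sampling} we can choose
$c$ with $\E_t\|v^t\|^2\le\nu\hat G_p^2$. Finally $\|p-p^1\|^2=\|p\|^2-1/n\le1$, so the
expectation of \eqref{eq:regret} with $u=p$ gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
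Here $\bar g_w^t=\hat g_w^t$, so $\E\|\bar g_w^\tau\|^2=\E\|g_w^\tau\|^2+s^2$.
Substituting this into \eqref{eq:descent} cancels the term $s^2$ and leaves
$\tilde M\eta_ws^2/2$. After division by $\eta_w=T^{-\beta}$,
\[
\Big(T^\beta-\frac{\tilde M}2\Big)\E\|g_w^\tau\|^2
\le\frac{\phi(w^1,p^1)}{T^{1-2\beta}}+\frac{\sqrt2\,n\hat B^2}{\hat G_p}
+\frac{\tilde Ms^2}2 .
\]
Now use $T^{1-2\beta}\ge1$, $\hat G_p\ge\sqrt n\hat B$ and $s^2\le\sigma_w^2$. The bound on
$\Gamma$ is \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constrained}]
Insert the step sizes into \eqref{eq:descent} and \eqref{eq:gap}, using
$1-\tilde M\eta_w/2=3/4$, $s^2\le\tilde\sigma_w^2/T^\beta$ and
$\hat G_p^2=\kappa n\hat B^2$.
\end{proof}

The nonconvex theorems are now proved. They do not depend on the two appendices that
follow.

\section{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
In \eqref{eq:regret}, suppose that $x^1\in K$, that $K$ lies in a ball with center $z$ and
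radius $R$, that $\E\|v^t\|^2\le G^2$, and that $\eta=2R/(G\sqrt T)$. With
$\zeta^t=\E_tv^t-v^t$,
\[
\max_{u\in K}\sum_t\ip{\E_tv^t}{u-x^t}
\le\frac{2R^2}\eta+\frac\eta2\sum_t\|v^t\|^2+R\Big\|\sum_t\zeta^t\Big\|
+\sum_t\ip{\zeta^t}{z-x^t}.
\]
The $\zeta^t$ are martingale differences with $\E\|\zeta^t\|^2\le G^2$. So each of the first
three terms has expectation at most $RG\sqrt T$, and the last has expectation zero. Apply
this to $(K,v^t,R,G)=(\W,-\hat g_w^t,R_\W,\hat G_w)$ and to
$(\Delta_n,\hat g_p^t,1,\hat G_p)$. The theorem follows because, by convexity,
\[
\phi(w^{\mathbf c},p)-\phi(w,p^{\mathbf c})
\le\frac1T\sum_t\Big(\ip{g_p^t}{p-p^t}+\ip{g_w^t}{w^t-w}\Big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:constants}}

\subsection{Recovering the Published Constants}

\begin{proof}[Proof of (i) and (ii)]
Our bounds on $\Gamma$ are at most $\frac12+\nu$ and $\frac12(1+\nu\kappa)$ times those in
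\eqref{eq:printed}. Since $\nu\le1$, this proves (ii). If $C\ge n-1$, then $\kappa\le2$ and
$\nu\le\frac12$, so both factors are at most $1$.

Now let $C<n-1$, and note that $\Gamma\le\hat B$ always. In Theorem~\ref{thm:free} with
$\beta\ge2/5$ and $T\ge4$, we have $T^{-2\beta}\le\frac12T^{2\beta-1}$, which gives
\eqref{eq:printed}. If $T\le3$, the published bound exceeds $\hat B$, because $n\ge3$,
$\kappa>2$ and $T^{1-2\beta}\le3^{1/5}$. In Theorem~\ref{thm:constrained} with
$\beta\ge2/3$, we have $T^{1-\beta}\le\sqrt C<\sqrt n$, so the published bound again
exceeds $\hat B$.
\end{proof}

\subsection{A Small-Batch Counterexample}

\begin{proof}[Proof of (iii)]
Let $C\to\infty$ with $n=100C$ and $T=C^2$. Give each task one instance with constant
losses, so that $\hat F_1=\hat B=1$ and $\hat F_i=0.9$ for $i\ge2$. Take $\beta=1/4$ in
Theorem~\ref{thm:free} or $\beta=1/2$ in Theorem~\ref{thm:constrained}. Write $\eta=\eta_p$
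and $\hat g^t=\hat g_p^t$. Then $\eta=\Theta(C^{-3/2})$, and $\eta^2nT$ tends to $2/101$ or
equals $1$, respectively. In both cases \eqref{eq:printed} says that $2\eta T\Gamma\le2$.
We contradict this by showing
\begin{equation}\label{eq:lower}
2\eta T\Gamma\ge1+79\eta^2nT-o(1).
\end{equation}

Write $x_\pm=\max\{\pm x,0\}$. The simplex projection is
$\Pi_{\Delta_n}(y)=(y-\theta\one)_+$, where $\theta$ makes the coordinates sum to one
\citep{wang}. So $p^{t+1}=p^t+v^t+\lambda^t$, where
\[
v^t=\eta\hat g^t-\theta_t\one,\qquad 0\le\theta_t\le\eta n,\qquad
\lambda^t=(p^t+v^t)_-\le(v^t)_-\le\theta_t\one,\qquad \ip{\lambda^t}{p^{t+1}}=0 .
\]
Taking squared norms in $p^t-e_1+v^t=p^{t+1}-e_1-\lambda^t$ gives
\[
2\eta\ip{\hat g^t}{e_1-p^t}
=\|p^t-e_1\|^2-\|p^{t+1}-e_1\|^2+\|v^t\|^2-\|\lambda^t\|^2-2\lambda_1^t .
\]
Each draw adds $90$ or $100$ to one coordinate of $\hat g^t$, so $\|\hat g^t\|^2\ge81n$ and
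$\sum_i\hat g_i^t\le n$. Since $(a-\theta)_+^2\ge a^2-2a\theta$ for $a,\theta\ge0$,
\[
\|v^t\|^2-\|\lambda^t\|^2\ge\|(v^t)_+\|^2\ge81\eta^2n-2\eta n\theta_t .
\]
Put $a_t=\E\|p^t-e_1\|^2$ and $\Lambda=\E\sum_t\lambda_1^t$. Summing the updates of the
first coordinate gives $\E\sum_t\theta_t\le1+\eta T+\Lambda$. Altogether,
\[
2\eta T\Gamma\ge a_1-a_{T+1}+79\eta^2nT-2\eta n(1+\Lambda)-2\Lambda .
\]
Here $a_1=1-1/n$ and $\eta n\to0$. It remains to show that $a_{T+1}$ and $\Lambda$ tend to
zero.

By nonexpansiveness, Lemma~\ref{lem:sampling} and the bound $\|p-e_1\|^2\le2(1-p_1)$ on
$\Delta_n$,
\[
a_{t+1}\le a_t-0.2\,\eta\,\E(1-p_1^t)+\eta^2\hat G_p^2\le(1-\eta/10)a_t+\eta^2\hat G_p^2 .
\]
Hence $a_{T+1}\le e^{-\eta T/10}+10\eta\hat G_p^2\to0$.

If $\lambda_1^{t-1}>0$, then $p_1^t=0$, and $p_i^t\ge1/n$ for some $i\ge2$. Let $r<t$ be the
last time with $p_i^r\le p_1^r$; one exists because $p^1$ is uniform. For $r\le u<t$ we have
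$p_i^{u+1}>0$ and thus $\lambda_i^u=0$. It follows that
\[
\sum_{u=r}^{t-1}(\hat g_i^u-\hat g_1^u)\ge\frac1{\eta n}.
\]
For fixed $(i,r,t)$, the left side is a sum of independent variables $Z$, one per draw. Each
equals $90$ with probability $1/n$, equals $-100$ with probability $1/n$, and is otherwise
zero. As $e^{0.09}+e^{-0.1}<2$, we have $\E e^{Z/1000}\le1$. By Markov's inequality the
displayed event has probability at most $e^{-1/(1000\eta n)}=e^{-\Theta(\sqrt C)}$. There
are at most $nT^2$ triples, and $\sum_t\lambda_1^t\le\eta nT$ always. So
$\Lambda\le\eta n^2T^3e^{-\Theta(\sqrt C)}\to0$. This proves \eqref{eq:lower}, whose right
side tends to $1+158/101>2$ or to $80$.
\end{proof}

\end{document}
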